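# One-hop spectral representations give the optimal sample rate in continuous network MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren, Zhang, Dai and Li showed that spectral features of $\kappa$-hop transition kernels lead to approximately stationary policies in continuous network MDPs. Their guarantee and its later refinement leave a residual error, and reducing it can require a number of features exponential in the size of a $\kappa$-hop neighborhood. We show that one-hop features suffice. If the spectral expansion has bounded mass, the sample size depends only logarithmically on the number of features.

Under one-hop coverage and regularity conditions, our algorithm finds an $\epsilon$-stationary policy from $\tilde O(\epsilon^{-2})$ transitions on graphs of subexponential growth, at any coupling strength. The best previous rate for continuous network MDPs was $\tilde O(\epsilon^{-4})$ above a residual, and we prove that the exponent $2$ is optimal. For Gaussian noise, the result holds with no residual, in polynomial time, and for an unknown drift in a nonparametric class, although the drift itself cannot be estimated at this rate.

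## 1 Introduction

In a network MDP, agents occupy the vertices of a graph, and the next state of each agent is determined by the states and actions of its neighbors. Scalable algorithms for this model go back to Qu, Wierman and Li [2]; see also [3]. They approximate each local $Q$-function by a function of a $\kappa$-hop neighborhood, with error $O(\rho^\kappa)$ for some $\rho<1$.

Ren et al. [1] extended this approach to continuous spaces, using the spectral structure of linear MDPs [6]. Suppose that $m$ features factorize each $\kappa$-hop kernel up to error $\epsilon_P$. With $K$ rounds of $M_s$ samples each, their main theorem has the form
$$\frac1K\sum_{k=1}^K\|\nabla J(\theta^{(k)})\|^2=\tilde O\big(K^{-1/2}+M_s^{-1/2}+\rho^\kappa+\epsilon_P\big).$$
The hidden factors include density ratios and inverse norms of temporal-difference matrices. Bringing the first two terms down to $\epsilon^2$ takes $\tilde O(\epsilon^{-8})$ samples. The features are constructed for known dynamics, and an end-to-end guarantee for unknown dynamics is left open.

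The closest later result is due to Wang, Dai, Yu and Ren [4]. For a known drift, a fixed radius and a fixed number of features, they reach a per-agent squared stationarity measure of $\epsilon^2$ above a residual with $\tilde O(\epsilon^{-4})$ samples. Their feature bound is exponential in the neighborhood size, and they show that their conditioning constant cannot be independent of the number of features. Wang, Zhang, Huang and Liu [5] analyze neural $\kappa$-hop critics on finite spaces. Under gradient domination they bound the policy gap, again above a residual.

Other approaches have other costs. Variance-reduced policy gradient needs no critic, but its general rate is $O(\epsilon^{-3})$ [8]. The bound of Ni et al. [7] for factored low-rank games grows polynomially with the rank and with the number of players. Learning each local kernel in total variation, as in finite factored MDPs [9], incurs nonparametric rates on continuous spaces [10]. This leads to our question.

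> *Can a continuous network MDP with unknown, infinite-rank local dynamics be optimized at the parametric rate, with no residual and in polynomial time?*

**Our contribution.** We answer yes, under the assumptions of Section 2.

1. Theorem 1 uses only one-hop features. Its statistical error is logarithmic in their number, and it involves no conditioning constant or decay assumption.
2. Corollary 2 treats Gaussian noise and an unknown drift with a finite Fourier moment. It uses $\tilde O(\epsilon^{-2})$ transitions on graphs of subexponential growth. On every bounded-degree graph, it meets the criterion of [1] with polynomially many samples and in polynomial time.
3. Proposition 2 shows that the exponent $2$ is optimal. Proposition 1 shows that the hypothesis of [1] can force exponentially many features.

| | Dynamics | Features | Transitions | Residual |
|---|---|---|---|---|
| [1] | features given | $\kappa$-hop | $\tilde O(\epsilon^{-8})$ at fixed $\kappa,m$ | yes |
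| [4] | drift known | $\kappa$-hop | $\tilde O(\epsilon^{-4})$ at fixed $\kappa,m$ | yes |
| Corollary 2(a) | drift unknown | one-hop | $\tilde O(\epsilon^{-2})$ | no |

The main observation is that the rest of the network sees a local kernel only through a small family of linear functionals. Each of these can be estimated at the parametric rate, and any bounded kernel that matches them can replace the true one.

Several ingredients are borrowed. Fitting a model against test functions appears in [11–13], and next-step features serve as tests in [14]. Replacing one factor at a time is the argument behind the simulation lemma [9] and the graph counting lemma [15]; see also [16]. Our moment estimates use balancing weights [17, 18]. The fact that one nonparametric estimate can be root-$n$ accurate for many functionals is the plug-in property of [19]. What we add is a local family of tests that controls the values and gradients of the whole network, together with an order of fitting that makes these tests available to the learner.

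**Notations.** For a signed measure, $\|\mu\|_1$ is the total mass of $|\mu|$, and $\mu(v)=\int v\,d\mu$. For a kernel, $Pv(x)=\int v(y)P(dy\mid x)$. The norm $\|\cdot\|$ is the Euclidean or operator norm. The notation $\tilde O$ hides logarithmic factors, including those in $n$ and $1/\delta$.

## 2 Problem Setup and Preliminaries

**Network MDP.** There are $n$ agents on an undirected graph. Let $N_i^\kappa$ be the ball of radius $\kappa$ around $i$, and let $N_i=N_i^1$. The local spaces $\mathcal S_i\subseteq[0,1]^S$ and $\mathcal A_i\subseteq[0,1]^A$ are compact. Writing $x_i=(s_{N_i},a_{N_i})\in\mathcal X_i$, the transition law is
$$P(ds'\mid s,a)=\prod_{i=1}^nP_i(ds_i'\mid x_i).$$
The rewards $r_i(s_i,a_i)\in[0,1]$ are known, as in [1]. Agent $i$ uses a policy $\pi_{\theta_i}(a_i\mid s_{N_i^{\kappa_\pi}})$ with $\theta_i\in\mathbb R^{d_\theta}$ and score $\psi_i=\nabla_{\theta_i}\log\pi_{\theta_i}$. We write $r_i(t)$ and $\psi_i(t)$ for their values at time $t$. With $s(0)\sim\mu_0$, set
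$$J(\theta)=\frac1n\sum_{i}\sum_{t\ge0}\gamma^t\,\mathbb E_\theta\, r_i(t),$$
and let $J^H$ be the same sum restricted to $t<H$.

We call $\theta$ *$\epsilon$-stationary* if $n\|\nabla J(\theta)\|^2\le\epsilon^2$. This is the per-agent normalization of [4], and it is $n$ times stricter than that of [1]. Our $K$ iterates will lie in $\Theta=\{\theta:\|\theta\|_\infty\le K\}$.

In the following assumptions, $B\ge2$ and $L,L_0,C_o\ge1$.

**Assumption 1 (One-hop spectral representation).** For each $i$ there are a known set $\Phi_i$ of at most $m$ functions $\mathcal X_i\to[-1,1]$ and unknown signed measures $\mu_{i,\phi}$ such that
$$\sum_{\phi\in\Phi_i}\|\mu_{i,\phi}\|_1\le B,\qquad \sup_{x}\Big\|P_i(\cdot\mid x)-\sum_{\phi\in\Phi_i}\phi(x)\mu_{i,\phi}\Big\|_1\le\epsilon_P\le1 .$$

This is an approximate form of Property 1 of [1], with a bound on mass in place of a bound on rank. Adding useless features does not change $B$. So if the right features are known only to lie in a finite class, we may put the whole class into $\Phi_i$.

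**Assumption 2 (Regularity).**

- The kernel $P_i(\cdot\mid x)$ and the policy $\pi_{\theta_i}$ have densities at most $B$ with respect to known probability measures $\lambda_i^S$ and $\lambda_i^A$, respectively.
- The policy density is positive and twice continuously differentiable in $\theta_i$, with $\|\psi_i\|\le L$ and $\|\nabla_{\theta_i}\psi_i\|\le L^2$.
- The features, rewards, policy densities and score coordinates are $L_0$-Lipschitz in $(s,a,\theta)$ for the sup norm, for $\theta\in\Theta$.
- The initial law $\mu_0=\bigotimes_i\mu_{0,i}$ is a known product measure. It may be a point mass.

For $t\ge1$, define the reference measure $\lambda_{i,t}=\bigotimes_{j\in N_i}(\lambda_j^S\otimes\lambda_j^A)$ on $\mathcal X_i$. Define $\lambda_{i,0}$ in the same way, with $\mu_{0,j}$ in place of $\lambda_j^S$.

**Assumption 3 (One-hop coverage).** There are distributions $\nu_0$ and $\nu_1=\nu_2=\cdots$, possibly unknown, such that we can draw independent transitions $(s,a,s')$ with $(s,a)\sim\nu_t$. For every $i$, the marginal of $\nu_t$ on $\mathcal X_i$ is at least $\lambda_{i,t}/C_o$.

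**Example 1.** Suppose that the transition densities are also at least $1/B$. Run a two-step episode with actions drawn independently from the $\lambda_i^A$. Its two transitions satisfy Assumption 3 for $t=0$ and $t=1$, with $C_o=B^{\max_i|N_i|}$.

Neither our hypotheses nor those of [1] contain the other. We add bounded densities, Lipschitz regularity and a product initial law. One-hop coverage takes the place of their conditioning and density-ratio factors. Section 5 verifies the conditions on the dynamics for Gaussian noise.

**Finite propagation.** The graph enters through
$$z=\max_i|N_i^{\kappa_\pi+2}|,\qquad b_t=\max_i\big|N_i^{(t+1)(\kappa_\pi+1)}\big|,$$
$$\Gamma_H=\sum_{t<H}\gamma^t(t+1)^2b_t^2,\qquad \epsilon_H=L\sum_{t\ge H}\gamma^t\sqrt{(t+1)b_t}.$$
The number $z$ does not depend on the target accuracy. On any graph family of uniformly subexponential growth, such as rings and lattices, $\Gamma_\infty$ is bounded independently of $n$ for every $\gamma<1$.

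**Lemma 1.** The gradient of $nJ^H$ is $2L^2\Gamma_H$-Lipschitz, and $\sqrt n\,\|\nabla J-\nabla J^H\|\le\epsilon_H$.

The proof is in Appendix A.1.

## 3 One-hop spectral tests for local transition kernels

We first show why it is expensive to factorize the $\kappa$-hop kernel. The hypothesis of [1] asks for $\hat\phi,\hat\mu$ of dimension $m$ with
$$\mathbb E_{\nu^o}\big\|P(s'_{N_i^\kappa}\in\cdot\mid s,a)-\hat\phi(s,a)^\top\hat\mu\big\|_1\le\epsilon_P.\tag{1}$$

**Proposition 1.** Let states and actions be binary, and let $s_i'$ equal $a_i$ flipped with probability $1/64$. If $a_{N_i^\kappa}$ is uniform under $\nu^o$ and (1) holds with $\epsilon_P\le1/2$, then $m\ge\frac14\exp(|N_i^\kappa|/8)$.

The proof is in Appendix A.5. The same kernel satisfies Assumption 1 exactly with two features and $B=2$.

The temporal-difference matrix of [1] is a sum of $M_s$ rank-one matrices, so its invertibility requires $M_s>m$. At $\kappa\asymp\log(1/\epsilon)$, the required sample size is superpolynomial in $1/\epsilon$ on a two-dimensional lattice. On a regular tree of degree at least three, it is exponential in a power of $1/\epsilon$.

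We will instead fit a probability kernel $\hat P_{i,t}$ for each *node* $(i,t)$, $1\le t<H$. This kernel generates $s_i(t)$ from $x_i(t-1)$.

**Order of fitting.** Color the agents greedily with at most $z$ colors, so that distinct agents within distance two have different colors. A *stage* consists of all nodes with a given time and color. Order the nodes by time, then by color, then by index.

**Admissible kernels.** Let $M$ be the batch size. Partition each $\mathcal S_j$ and $\mathcal A_j$ into at most $\lceil L_0M\rceil^{S+A}$ cells of sup-norm diameter at most $1/(L_0M)$. Write $[\cdot]$ for rounding to fixed cell representatives. Take a grid of the same mesh in $[-K,K]^{d_\theta}$.

A probability kernel from $\mathcal X_i$ to $\mathcal S_i$ is *admissible* if it has a density $\hat p(y\mid x)\in[0,B]$ with respect to $\lambda_i^S$ that depends only on $([x],[y])$. All fitted kernels will be admissible.

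**Definition 1 (Tests).** Fix a node $(i,t)$, and write $x=x_i(t-1)$ and $y=s_i(t)$. Let $j$ range over $N_i^{\kappa_\pi+2}$ and $\tau$ over $\{t-1,t\}$.

- The *local factors at time $\tau$* are $\phi(x_j(\tau))$ for $\phi\in\Phi_j$, the reward $r_j(\tau)$, the scaled density $\pi_{\theta_j}(a_j(\tau)\mid s(\tau))/B$, and the coordinates of $\psi_j(\tau)/L$.
- The *fitted factors* are $\hat p_{j,\tau}(s_j(\tau)\mid x_j(\tau-1))/B$, for nodes $(j,\tau)$ in stages before that of $(i,t)$.
- An *input test* $u(x)$ is a product of at most $5z+2$ factors, each either fitted or local at time $t-1$.
- An *output test* $v(y)$ is a product of at most $5z+2$ local factors at time $t$.

In every factor of a test, $x$ and $y$ are replaced by $[x]$ and $[y]$. All other variables are frozen at cell representatives, and $\theta_j$ is frozen at a grid point.

Denote the two sets of tests by $\mathcal U_{i,t}$ and $\mathcal V_{i,t}$. Define
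$$\langle u,Pv\rangle=\int u(x)\,Pv(x)\,\lambda_{i,t-1}(dx),\qquad \|P-\hat P\|_{i,t}=\max_{u\in\mathcal U_{i,t},\,v\in\mathcal V_{i,t}}|\langle u,(P-\hat P)v\rangle| .$$

Every test is bounded by one. A factor is specified by an agent, one of at most $m+d_\theta+4$ types, at most $2z+1$ frozen variables and a parameter grid point. Therefore, for a large enough universal constant $C$, the number
$$\iota=C\Big(z\log m+z^2(S+A+d_\theta)\log(2zL_0MK)+\log\frac{nH}{\delta}\Big)$$
satisfies $\iota\ge1$ and, at every node,
$$e^{\iota}\ge\frac{4nH}{\delta}\Big(d_\theta K+|\mathcal U_{i,t}|\big(m+|\mathcal V_{i,t}|\big)\Big).\tag{2}$$

The next lemma is the central step. It shows that the tests capture the effect of a kernel on every reward, however distant.

**Lemma 2 (Replacing one kernel).** Fix $\theta\in\Theta$ and a node $(i,t)$. Let $\mathbb E^-$ refer to the process that uses fitted kernels at all nodes before $(i,t)$ and true kernels elsewhere. Let $\mathbb E^+$ refer to the same process with $\hat P_{i,t}$ at $(i,t)$. Let $G$ be a reward $r_\ell(t')$, or such a reward times a coordinate of $\psi_j(\tau)/L$, where $t',\tau<H$. Then
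$$|\mathbb E^-G-\mathbb E^+G|\le B^{5z}\Big(\|P_i-\hat P_{i,t}\|_{i,t}+\frac{14z}{M}\Big)+2B^{2z}\epsilon_P .$$

The proof is in Appendix A.2.

## 4 Algorithms

The algorithm estimates the test moments, fits kernels that match them, and runs policy gradient in the fitted network. Let $\hat J$ be the $H$-step objective of the fitted network, started from $\mu_0$.

**Algorithm 1 (Networked control by one-hop spectral matching).**

*Model fitting.* For each stage in order, with time index $t$, draw $M$ fresh transitions from $\nu_{t-1}$. Each node $(i,t)$ of the stage extracts its local pairs $(x^l,y^l)_{l\le M}$, where $y^l$ is the next state of agent $i$. It then performs two steps, breaking ties by a fixed rule.

1. **Moment estimation.** For each $u\in\mathcal U_{i,t}$, compute
$$w^u\in\arg\min_{w\in[-C_o,C_o]^M}\ \max_{\phi\in\Phi_i}\Big|\frac1M\sum_lw_l\,\phi([x^l])-\int u(x)\phi([x])\,\lambda_{i,t-1}(dx)\Big|.\tag{3}$$
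For each $v\in\mathcal V_{i,t}$, set $Y(u,v)=\frac1M\sum_lw^u_l\,v(y^l)$.

2. **Moment matching.** Compute
$$\hat P_{i,t}\in\arg\min_{\hat P\text{ admissible}}\ \max_{u,v}\big|\langle u,\hat Pv\rangle-Y(u,v)\big|.\tag{4}$$

*Policy gradient.* Start at $\theta^{(1)}=0$. For $k=1,\dots,K$, simulate $M$ trajectories of the fitted network under $\theta^{(k)}$. Let $\hat g_j^{(k)}$ be the average over these trajectories of
$$\sum_{t<H}\gamma^t\Big(\sum_{\ell\in N_j^{(t+1)(\kappa_\pi+1)}}r_\ell(t)\Big)\sum_{\tau\le t}\psi_j(\tau).\tag{5}$$
Update $\theta_j^{(k+1)}=\theta_j^{(k)}+\hat g_j^{(k)}/(2L^2\Gamma_H)$.

Only model fitting uses real data, and it uses at most $zHM$ transitions.

Problems (3) and (4) are linear programs. At each node, their number and size are at most $(2mzL_0MK)^{O(z^2(S+A+d_\theta))}$. Solving them to additive accuracy $1/M$ changes only the constants below. We count evaluating the known functions, and computing cell masses of or sampling from the known distributions, as unit-cost operations. For fixed $z,S,A,d_\theta$, the running time is then $n\cdot\mathrm{poly}(m,L_0,M,K,H,b_H)$.

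### 4.1 Policy evaluation error

**Lemma 3 (Fitting error).** With probability at least $1-\delta/2$, every node satisfies
$$\|P_i-\hat P_{i,t}\|_{i,t}\le9BC_o\big(\sqrt{\iota/M}+\epsilon_P\big).$$

Combining this with Lemma 2 evaluates all policies at once. Put
$$\epsilon_Q=20\,C_oB^{6z}\big(\sqrt{\iota/M}+\epsilon_P\big).$$

**Lemma 4 (Uniform policy evaluation).** On the event of Lemma 3, for all $\theta\in\Theta$ and all agents $j$,
$$|\hat J(\theta)-J^H(\theta)|\le\Gamma_H\epsilon_Q,\qquad n\big\|\nabla_{\theta_j}\hat J(\theta)-\nabla_{\theta_j}J^H(\theta)\big\|\le\sqrt{d_\theta}\,L\Gamma_H\epsilon_Q .$$

Both lemmas are proved in Appendix A.3.

### 4.2 Policy optimization error and main convergence result

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 uses at most $zHM$ transitions. With probability at least $1-\delta$,
$$\frac1K\sum_{k=1}^Kn\|\nabla J(\theta^{(k)})\|^2\le\frac{8L^2\Gamma_H}{(1-\gamma)K}+2\epsilon_H^2+8d_\theta L^2\Gamma_H^2\epsilon_Q^2 .$$
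On the same event, every $\theta\in\Theta$ satisfies
$$\max_\Theta J-J(\theta)\le\max_\Theta\hat J-\hat J(\theta)+2\Gamma_H\epsilon_Q+\frac{\gamma^H}{1-\gamma}.$$

The proof is in Appendix A.4. To read off rates, fix $\gamma$ and the local constants $z,B,C_o,L,S,A,d_\theta$.

**Bounded $\Gamma_\infty$.** Since $(t+1)^2b_t^2\le\Gamma_\infty\gamma^{-t}$, we have $\epsilon_H=O(\gamma^{3H/4})$. Take $H\asymp\log(1/\epsilon)$ and $K\asymp\epsilon^{-2}$. Then $\tilde O(\epsilon^{-2}\log(2m))$ transitions give
$$\frac1K\sum_kn\|\nabla J(\theta^{(k)})\|^2\le\epsilon^2+O(\epsilon_P^2).\tag{6}$$
If polynomially many features of bounded total mass achieve $\epsilon_P=O(\epsilon)$, removing the residual costs only a logarithmic factor in samples.

**Arbitrary bounded-degree graphs.** Divide the bound by $n$ to obtain the criterion of [1]. Since $b_t\le n$, we have $\epsilon_H/\sqrt n\le L\sum_{t\ge H}\gamma^t\sqrt{t+1}$. So $H\asymp\log(1/\epsilon)$ again suffices. For this $H$, both $b_H$ and $\Gamma_H$ are polynomial in $1/\epsilon$.

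The second inequality of the theorem says that the same data determine a globally near-optimal policy in $\Theta$, without gradient domination. We do not claim that $\hat J$ can be maximized globally in polynomial time.

The exponent of $\epsilon$ in the sample size for (6) cannot be improved.

**Proposition 2.** On every graph and for every $T\ge1$, there is a family of instances satisfying Assumptions 1–3 with $m=3$, $B=L=2$ and $\epsilon_P=0$ that has the following property. If an algorithm observes $T$ transitions, even at adaptively chosen state-action pairs, and outputs $\hat\theta$, then on some instance
$$\mathbb E\,n\|\nabla J(\hat\theta)\|^2\ge\frac{\gamma^2}{1408(1-\gamma)^2\,T}.$$

The proof is in Appendix A.5.

## 5 Application: unknown dynamics with Gaussian noise

Let $\mathcal S_i=[0,1]^S$ and
$$s_i'=\Pi\big(f_i(x_i)+\sigma\xi_i\big),\qquad\xi_i\sim N(0,I_S),$$
where $\Pi$ either reduces each coordinate modulo one or clips it to $[0,1]$. Let $D\le z(S+A)$ be the dimension of $x_i$.

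The drift $f_i$ is unknown. We assume that each of its coordinates can be written on $\mathcal X_i$ as
$$\int e^{\mathrm i\omega^\top x}F(d\omega),\qquad\text{with}\quad\int(1+\|\omega\|_1)^\alpha\,|F|(d\omega)\le C_f,\tag{7}$$
for known constants $\alpha>0$ and $C_f$. The case $\alpha=1$ is Barron's class [20]. By Cauchy–Schwarz, (7) holds on any ball of the Sobolev space $H^\beta(\mathbb R^D)$ with $\beta>D/2+\alpha$.

Every smooth drift on the cube therefore qualifies. After rescaling, this includes the Kuramoto dynamics of [1] with unknown frequencies and couplings. It also includes their thermal dynamics with unknown coefficients, when temperatures are clipped to an interval.

**Lemma 5 (Universal features).** Let $W=(\sqrt2\,e^{C_f^2/\sigma^2})^S$. For every $\Omega\ge1$ there is a set of at most $2(2D\Omega^2+1)^D$ sines and cosines, each $\Omega$-Lipschitz and none depending on $f_i$, that represents $P_i$ as in Assumption 1 with mass at most $2W$ and error at most $W(\Omega^{-\alpha}+\Omega^{-1})$.

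The proof is in Appendix A.6. The mass bound does not grow as the error shrinks.

**Corollary 2.** Suppose that (7) holds, and that the rewards, policies and initial law satisfy Assumption 2 with $L_0$ at most polynomial in $K$. Fix $\gamma,\sigma,\alpha,C_f$ and the local constants. Algorithm 1, run on the two-step episodes of Example 1, has the following guarantees with probability at least $1-\delta$.

**(a)** If $\Gamma_\infty$ is bounded, then $\tilde O(\epsilon^{-2})$ transitions give $\frac1K\sum_kn\|\nabla J(\theta^{(k)})\|^2\le\epsilon^2$.

**(b)** On every bounded-degree graph, $\mathrm{poly}(1/\epsilon,\log(n/\delta))$ transitions give $\frac1K\sum_k\|\nabla J(\theta^{(k)})\|^2\le\epsilon^2$.

In both cases the running time is $n\cdot\mathrm{poly}(1/\epsilon,\log(n/\delta))$.

*Proof.* For reduction modulo one, let $\lambda_i^S$ be Lebesgue measure. For clipping, use $(\delta_0+\delta_1+\mathrm{Leb})/3$ in each coordinate. The drift coordinates are bounded by $C_f$, so in both cases the transition density lies between two positive constants. Enlarge $B$ so that these constants lie in $[1/B,B]$ and $B\ge2W$. Example 1 then gives Assumption 3.

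Choose $H\asymp\log(1/\epsilon)$ as in Section 4.2, and $K\asymp\Gamma_H\epsilon^{-2}$. Choose $\Omega=\mathrm{poly}(\Gamma_H/\epsilon)$ so that $\Gamma_H\epsilon_P$ is a sufficiently small multiple of $\epsilon$. Then $m$ and $L_0$ are polynomial in $1/\epsilon$. Theorem 1 with $M=\tilde O(\Gamma_H^2\epsilon^{-2})$ gives both claims. ∎

For comparison, estimating a $\beta$-smooth function of $D$ variables to accuracy $\epsilon$ takes order $\epsilon^{-2-D/\beta}$ samples [10]. This approaches $\epsilon^{-4}$ as $\beta\downarrow D/2$. The fitted network thus predicts all values and gradients accurately before the drift can be recovered to the same accuracy.

## 6 Conclusion

One-hop spectral features, used as tests for fitting a model, give the optimal $\tilde O(\epsilon^{-2})$ rate for stationarity in continuous network MDPs. They avoid the exponential cost of $\kappa$-hop factorizations, and they give an end-to-end guarantee for unknown nonparametric dynamics.

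Optimality is proved only in $\epsilon$. The constants are exponential in the fixed local size $z$, the running time is a polynomial of high degree, and we have not run experiments. It remains open whether the logarithmic dependence on $m$ survives without coverage, or for arbitrary correlated initial laws.

## References

[1] Z. Ren, R. Zhang, B. Dai, N. Li. Scalable spectral representations for multi-agent reinforcement learning in network MDPs. arXiv:2410.17221, 2024.

[2] G. Qu, A. Wierman, N. Li. Scalable reinforcement learning of localized policies for multi-agent networked systems. L4DC, 2020.

[3] Y. Lin, G. Qu, L. Huang, A. Wierman. Multi-agent reinforcement learning in stochastic networked systems. NeurIPS, 2021.

[4] D. Wang, P. Dai, W. Yu, W. Ren. Scalable policy optimization for networked multi-agent reinforcement learning with continuous state-action spaces. arXiv:2607.18554, 2026.

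[5] W. Wang, Z. Zhang, J. Huang, J. Liu. Localized deep neural actor-critic for decentralized multi-agent reinforcement learning: finite-time global convergence guarantees. arXiv:2612.33575, 2026.

[6] C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

[7] C. Ni, Y. Song, X. Zhang, C. Jin, M. Wang. Representation learning for general-sum low-rank Markov games. arXiv:2210.16976, 2022.

[8] P. Xu, F. Gao, Q. Gu. Sample efficient policy gradient methods with recursive variance reduction. ICLR, 2020.

[9] M. Kearns, D. Koller. Efficient reinforcement learning in factored MDPs. IJCAI, 1999.

[10] C. Stone. Optimal global rates of convergence for nonparametric regression. Annals of Statistics, 1982.

[11] A. Farahmand, A. Barreto, D. Nikovski. Value-aware loss function for model-based reinforcement learning. AISTATS, 2017.

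[12] W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford. Model-based RL in contextual decision processes. COLT, 2019.

[13] C. Voloshin, N. Jiang, Y. Yue. Minimax model learning. AISTATS, 2021.

[14] A. Modi, J. Chen, A. Krishnamurthy, N. Jiang, A. Agarwal. Model-free representation learning and exploration in low-rank MDPs. arXiv:2102.07035, 2021.

[15] L. Lovász, B. Szegedy. Limits of dense graph sequences. Journal of Combinatorial Theory B, 2006.

[16] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

[17] J. Zubizarreta. Stable weights that balance covariates for estimation with incomplete outcome data. JASA, 2015.

[18] D. Hirshberg, S. Wager. Augmented minimax linear estimation. Annals of Statistics, 2021.

[19] P. Bickel, Y. Ritov. Nonparametric estimators which can be "plugged-in". Annals of Statistics, 2003.

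[20] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Transactions on Information Theory, 1993.

## Appendix

### A.1 Finite propagation and proof of Lemma 1

View a trajectory as a Bayesian network on the variables $s_j(\tau)$ and $a_j(\tau)$. Let $\mathrm{An}(\ell,t)$ consist of $s_\ell(t)$, $a_\ell(t)$ and their ancestors. An action reads states within distance $\kappa_\pi$, and a transition reads states and actions within distance one. Hence all these variables belong to agents in $R_{\ell,t}=N_\ell^{(t+1)(\kappa_\pi+1)}$. Their joint law depends only on the factors that generate them.

Let $\Psi$ be the vector whose $j$th block is $\sum_{\tau:\,a_j(\tau)\in\mathrm{An}(\ell,t)}\psi_j(\tau)$. Differentiating under the integral gives
$$\nabla\,\mathbb E\,r_\ell(t)=\mathbb E[r_\ell(t)\Psi],\qquad\nabla^2\,\mathbb E\,r_\ell(t)=\mathbb E\big[r_\ell(t)(\Psi\Psi^\top+\nabla\Psi)\big].\tag{8}$$
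A score has conditional mean zero given the non-descendants of its action. Thus $\mathbb E[r_\ell(t)\psi_j(\tau)]=0$ when $a_j(\tau)\notin\mathrm{An}(\ell,t)$, and distinct scores are uncorrelated. All of this also holds in the fitted network.

Each agent contributes at most $t+1$ scores. So for any vector $\xi$, both $\mathbb E(\xi^\top\Psi)^2$ and $|\xi^\top(\nabla\Psi)\xi|$ are at most $(t+1)L^2\|\xi_{R_{\ell,t}}\|^2$. Moreover, $\sum_\ell\|\xi_{R_{\ell,t}}\|^2\le b_t\|\xi\|^2$. Summing (8) over $\ell$, and using Cauchy–Schwarz for the gradient, gives
$$\Big\|\sum_\ell\nabla\,\mathbb E\,r_\ell(t)\Big\|\le L\sqrt{n(t+1)b_t},\qquad\Big\|\sum_\ell\nabla^2\,\mathbb E\,r_\ell(t)\Big\|\le2L^2(t+1)b_t .$$
Multiply by $\gamma^t$, and sum the first bound over $t\ge H$ and the second over $t<H$. Termwise differentiation is valid because $b_t\le n$ makes the series converge uniformly. ∎

### A.2 Proof of Lemma 2

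Write $x=x_i(t-1)$ and $y=s_i(t)$. Since $\mu_0$ is a product, $\mathbb E^-G-\mathbb E^+G$ is the integral of $G$ against a product with one factor for each variable. The factor for $y$ is $P_i-\hat P_{i,t}$, which has mass at most $2$. Every other factor is a probability kernel.

Call one of the other factors *adjacent* if its input or output includes a variable of $(x,y)$. The adjacent factors are:

1. the kernels generating $s_j(t-1)$ for $j\in N_i$, which are fitted, or equal $\mu_{0,j}$ if $t=1$;
2. the policies at time $t-1$ of agents in $N_i^{\kappa_\pi+1}$;
3. the kernels generating $s_j(t)$ for $j\in N_i^2\setminus\{i\}$, each of which, by the coloring, is true or was fitted in an earlier stage;
4. the policies at time $t$ of agents in $N_i^{\kappa_\pi}$;
5. if $t+1<H$, the kernels generating $s_j(t+1)$ for $j\in N_i$, which are true.

There are at most $5z$ adjacent factors, and at most $2z$ of them are true transition kernels. Types 1–3 do not involve $y$, and types 4–5 do not involve $x$.

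**Step 1: expand the adjacent true kernels.** Replace each by $\sum_\phi\phi\,\mu_{j,\phi}$. This adds to each a signed kernel of mass at most $\epsilon_P$. Expanding the product shows that the integral changes by at most
$$2\big((1+\epsilon_P)^{2z}-1\big)\le2\cdot4^z\epsilon_P\le2B^{2z}\epsilon_P .$$
The first inequality uses convexity and $\epsilon_P\le1$.

**Step 2: detach $(x,y)$.** Each adjacent factor now has one of the forms
$$\frac{\pi_{\theta_j}}B\cdot B\lambda_j^A,\qquad\frac{\hat p_{j,\tau}}B\cdot B\lambda_j^S,\qquad1\cdot\mu_{0,j},\qquad\sum_\phi\phi\cdot\mu_{j,\phi}.$$
Each term is a function bounded by one, times a measure on the output variable that depends on no other variable. In each form the total mass of the measures is at most $B$.

Let $\zeta$ collect all variables outside $(x,y)$, together with the summation indices $\phi$. The measures attached to the coordinates of $x$ multiply to a constant times $\lambda_{i,t-1}$. That constant, the remaining attached measures and the non-adjacent factors together define a signed measure $\varpi$ on $\zeta$. This measure does not involve $x$ or $y$.

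Integrate $|\varpi|$ in reverse topological order. A non-adjacent factor contributes $1$, and an adjacent factor contributes at most $B$. Hence $\|\varpi\|_1\le B^{5z}$.

Each of the at most two factors of $G$ concerns a single time, so it involves $x$, or $y$, or neither. In the first two cases it is a local factor in the sense of Definition 1. By Fubini's theorem, the integral equals
$$\int\varpi(d\zeta)\,G_0(\zeta)\,\big\langle u_\zeta,(P_i-\hat P_{i,t})v_\zeta\big\rangle .$$
Here $u_\zeta$ is the product of the bounded functions of types 1–3 and the factors of $G$ that involve $x$. Likewise, $v_\zeta$ comes from types 4–5 and the factors of $G$ that involve $y$. The rest of $G$ is $G_0$, and $|G_0|\le1$.

**Step 3: round.** Round all arguments and parameters in $u_\zeta$ and $v_\zeta$. The result is a pair of tests in $\mathcal U_{i,t}\times\mathcal V_{i,t}$. Fitted factors do not change, and each other factor changes by at most $1/M$. So $u_\zeta(x)v_\zeta(y)$ changes by at most $(5z+2)/M\le7z/M$. It follows that, for every $\zeta$,
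$$\big|\langle u_\zeta,(P_i-\hat P_{i,t})v_\zeta\rangle\big|\le\|P_i-\hat P_{i,t}\|_{i,t}+14z/M .$$
Integrating against $|\varpi|$ and adding the error from Step 1 proves the lemma. ∎

### A.3 Policy evaluation error

**Proof of Lemma 3.** Fix a node $(i,t)$ and condition on the earlier stages. Its tests are then fixed, and its samples are i.i.d. Write $\lambda=\lambda_{i,t-1}$, $\bar\phi=\phi([\cdot])$ and $\eta=C_o\sqrt{2\iota/M}$. Let $\nu$ be the law of $x^l$.

*Balance.* Assumption 3 gives $d\lambda/d\nu\le C_o$. So the weights $w_l=u(x^l)\frac{d\lambda}{d\nu}(x^l)$ are feasible in (3), and $\mathbb E[w_l\bar\phi(x^l)]=\lambda(u\bar\phi)$. By Hoeffding's inequality, their imbalance for a given pair $(u,\phi)$ exceeds $\eta$ with probability at most $2e^{-\iota}$. Outside these events, the minimizers satisfy
$$\Big|\frac1M\sum_lw_l^u\bar\phi(x^l)-\lambda(u\bar\phi)\Big|\le\eta\quad\text{for all }u,\phi.\tag{9}$$

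*Noise.* The weights $w^u$ depend on the batch only through the $x^l$. Given these, the $y^l$ are independent with laws $P_i(\cdot\mid x^l)$. Hoeffding's inequality gives
$$\Big|Y(u,v)-\frac1M\sum_lw_l^u\,P_iv(x^l)\Big|\le\eta,\tag{10}$$
except with probability $2e^{-\iota}$ for each pair $(u,v)$. By (2) and a union bound, (9) and (10) hold for all tests at all nodes with probability at least $1-\delta/2$.

*Bias.* By Assumption 1 and the Lipschitz bound,
$$P_iv=\sum_\phi\mu_{i,\phi}(v)\,\bar\phi+e,\qquad\sum_\phi|\mu_{i,\phi}(v)|\le B,\qquad\|e\|_\infty\le\epsilon_P+B/M .$$
Together with (9) and (10), this yields
$$|Y(u,v)-\langle u,P_iv\rangle|\le\eta':=(1+B)\eta+(C_o+1)(\epsilon_P+B/M).$$

*Matching.* Average the density of $P_i$ over each pair of cells with respect to $\lambda\otimes\lambda_i^S$, and set it to $1$ on pairs of measure zero. The resulting kernel is admissible. It has the same test moments as $P_i$, because tests are constant on cells. So the optimal value of (4) is at most $\eta'$, and $\|P_i-\hat P_{i,t}\|_{i,t}\le2\eta'$.

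Finally, $B\ge2$ and $C_o,\iota\ge1$ give $2\eta'\le9BC_o(\sqrt{\iota/M}+\epsilon_P)$. ∎

**Proof of Lemma 4.** Insert Lemma 3 into Lemma 2 and use $14z\le7B^z$. This shows that replacing one kernel changes $\mathbb EG$ by at most $\epsilon_Q$.

Let $G$ be $r_\ell(t)$, or $r_\ell(t)$ times a coordinate of $\psi_j(\tau)/L$ with $a_j(\tau)\in\mathrm{An}(\ell,t)$. Pass from the true network to the fitted one by replacing the kernels in order. Only nodes in $\mathrm{An}(\ell,t)$ affect $\mathbb EG$, and there are at most $tb_t$ of them. The total change is therefore at most $tb_t\epsilon_Q$. Summing with weights $\gamma^t$ and averaging over $\ell$ gives the value bound.

By (8), the time-$t$ part of a coordinate of $n\nabla_{\theta_j}J^H$ is $\gamma^tL$ times a sum of at most $(t+1)b_t$ such expectations. That coordinate thus changes by at most
$$L\epsilon_Q\sum_{t<H}\gamma^t\,t(t+1)b_t^2\le L\Gamma_H\epsilon_Q .$$
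Taking the norm over the $d_\theta$ coordinates gives the gradient bound. ∎

### A.4 Policy gradient analysis and proof of Theorem 1

Put $F=nJ^H$ and $\Lambda=2L^2\Gamma_H$. The vector (5) has norm at most $L\Gamma_H$. Each update therefore moves each block by at most $1/2$, and all iterates lie in $\Theta$.

By Appendix A.1, the mean of (5) is $n\nabla_{\theta_j}\hat J(\theta^{(k)})$. Apply Hoeffding's inequality conditionally on the past, and use (2). With probability at least $1-\delta/2$, every coordinate of every $\hat g^{(k)}$ is within $L\Gamma_H\sqrt{2\iota/M}\le L\Gamma_H\epsilon_Q$ of its mean. Together with Lemma 4, this gives, with probability at least $1-\delta$,
$$\|\hat g^{(k)}-\nabla F(\theta^{(k)})\|^2\le4nd_\theta L^2\Gamma_H^2\epsilon_Q^2\quad\text{for all }k .$$

By Lemma 1, $\nabla F$ is $\Lambda$-Lipschitz. Hence
$$F(\theta^{(k+1)})-F(\theta^{(k)})\ge\frac{\langle\nabla F(\theta^{(k)}),\hat g^{(k)}\rangle}{\Lambda}-\frac{\|\hat g^{(k)}\|^2}{2\Lambda}=\frac{\|\nabla F(\theta^{(k)})\|^2-\|\hat g^{(k)}-\nabla F(\theta^{(k)})\|^2}{2\Lambda}.$$
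Sum over $k$ and use $0\le F\le n/(1-\gamma)$:
$$\frac1{nK}\sum_k\|\nabla F(\theta^{(k)})\|^2\le\frac{4L^2\Gamma_H}{(1-\gamma)K}+4d_\theta L^2\Gamma_H^2\epsilon_Q^2 .$$
Lemma 1 also gives $n\|\nabla J\|^2\le\frac2n\|\nabla F\|^2+2\epsilon_H^2$, which proves the first claim.

The second claim follows from the value bound of Lemma 4 and $0\le J-J^H\le\gamma^H/(1-\gamma)$. ∎

### A.5 Lower bounds

**Proof of Proposition 1.** Let $b=|N_i^\kappa|$. Replace $\hat\phi$ by its conditional expectation given $a_{N_i^\kappa}$. By Jensen's inequality, we obtain a matrix of rank at most $m$ whose rows are at average $\ell_1$ distance at most $1/2$ from the rows of the $2^b\times2^b$ transition matrix.

By Hoeffding's inequality, a Hamming ball of radius $b/4$ contains at most an $e^{-b/8}$ fraction of the cube. Greedy selection therefore gives a code $\mathcal C$ with $|\mathcal C|\ge e^{b/8}$ and pairwise distances greater than $b/4$. By averaging over translates, we may assume that the average row error on $\mathcal C$ is at most $1/2$. By Markov's inequality, more than $b/8$ bits flip with probability at most $1/8$. So nearest-codeword decoding fails with probability at most $1/8$.

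Keep the rows indexed by $\mathcal C$ and merge the columns according to the decoder. This gives a square matrix $Z$ of rank at most $m$ with
$$\sum_{c,c'}|(I-Z)_{cc'}|\le\big(\tfrac12+\tfrac14\big)|\mathcal C| .$$
The left side is an upper bound on the nuclear norm of $I-Z$. That norm is at least $|\mathcal C|-m$, because $I-Z$ is the identity on $\ker Z$. Hence $m\ge|\mathcal C|/4$. ∎

**Proof of Proposition 2.** Take $\mathcal S_i=\{0,1\}$ and $\mathcal A_i=[0,1]$ with uniform reference measures. Let $s(0)=0$, $r_i=s_i$ and $\eta=(22T)^{-1/2}<1/4$. For $\alpha\in\{0,\pi/2\}^n$, set
$$\pi_{\theta_i}(a)=1+\tfrac12\cos(2\pi a-\theta_i),\qquad P_i(1\mid x_i)=\tfrac12+\eta\cos(2\pi a_i-\alpha_i).$$
The assumptions hold with the features $1$, $\cos2\pi a_i$ and $\sin2\pi a_i$. For $t\ge1$ we have $\mathbb E\,r_i(t)=\frac12+\frac\eta4\cos(\theta_i-\alpha_i)$. Therefore
$$n\|\nabla J(\theta)\|^2=\frac{c^2}n\sum_i\sin^2(\theta_i-\alpha_i),\qquad c=\frac{\gamma\eta}{4(1-\gamma)} .$$

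Changing one $\alpha_i$ changes one Bernoulli parameter in each transition, by at most $\sqrt2\,\eta$. All parameters lie in $[1/4,3/4]$. By the chain rule, the KL divergence between the two laws of the observations is at most $\frac{32}3T\eta^2\le\frac12$. By Pinsker's inequality, the probabilities they assign to any event differ by at most $1/2$.

The two possible values of $\sin^2(\hat\theta_i-\alpha_i)$ sum to one. So for uniform $\alpha$, each term has expectation at least $\frac12(1-\frac12)=\frac14$. The average risk is thus at least $c^2/4$, which is the stated bound. ∎

### A.6 Proof of Lemma 5

Let $\varrho=C_f/\sigma$. The generating function of the probabilists' Hermite polynomials gives
$$N(f,\sigma^2I)=\sum_{\mathbf k\in\mathbb N^S}(f/\sigma)^{\mathbf k}\,\chi_{\mathbf k},\qquad\chi_{\mathbf k}(dy)=\frac{\mathrm{He}_{\mathbf k}(y/\sigma)}{\mathbf k!}\,N(0,\sigma^2I)(dy).$$
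Since $\mathbb E\,\mathrm{He}_{\mathbf k}(\xi)^2=\mathbf k!$ for a standard Gaussian $\xi$, we have $\|\chi_{\mathbf k}\|_1\le1/\sqrt{\mathbf k!}$.

The weight $(1+\|\omega\|_1)^\alpha$ is submultiplicative. By convolution, $(f_i/\sigma)^{\mathbf k}$ therefore has a Fourier representation of weighted mass at most $\varrho^{|\mathbf k|}$. So $N(f_i(x),\sigma^2I)$ is a superposition of the functions $e^{\mathrm i\omega^\top x}$ with measure-valued coefficients. Their total weighted mass is at most
$$\Big(\sum_{k\ge0}\frac{\varrho^k}{\sqrt{k!}}\Big)^S\le\Big(\sum_{k\ge0}\frac{(2\varrho^2)^k}{k!}\sum_{k\ge0}2^{-k}\Big)^{S/2}=W .$$

Discard the frequencies with $\|\omega\|_1>\Omega$. This costs at most $W\Omega^{-\alpha}$, uniformly in $x$. Round the remaining frequencies toward zero to the lattice $(D\Omega)^{-1}\mathbb Z^D$. Since $x\in[0,1]^D$, this costs at most $W/\Omega$, and at most $(2D\Omega^2+1)^D$ frequencies remain.

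Taking real parts gives the features $\cos(\omega^\top x)$ and $\sin(\omega^\top x)$, with total mass at most $2W$. They are $\Omega$-Lipschitz for the sup norm. Finally, push all the measures forward by $\Pi$, which increases neither the masses nor the error. ∎
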